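\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{mdframed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{inftheorem}{Informal Theorem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\itparagraph}[1]{\medskip\noindent\textit{#1}~~}
\renewcommand{\paragraph}[1]{\bigskip\noindent\textbf{#1}~~}
\setlist{itemsep=1pt}

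\title{On Breadth for Erasing Pattern Languages:\\
Regularity and Context-Freeness Are Undecidable\\ over Two and Three Letters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generation with breadth for erasing pattern languages, a standard family in the Gold--Angluin theory of learning. A finite-state or context-free generator can have breadth for a language only if the language is regular or context-free. Over four or more letters, Jain, Ong, and Stephan (2010) gave a simple test for whether a pattern language has these properties. The cases of two and three letters remained open.

Our main result settles both cases: no algorithm can distinguish patterns whose languages are regular from patterns whose languages are not even context-free. Regularity and context-freeness are therefore undecidable exactly for alphabets of size two and three. Over two letters, this holds for patterns with a single occurrence of a terminal. Even when the language is regular, no computable function of the pattern bounds the size of a grammar that matches it up to finitely many hallucinations and omissions.

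Next, we show that over these alphabets every uniformly decidable collection of languages embeds into the pattern languages, preserving inclusions and the existence of tell-tales. In particular, no finite ensemble of generators achieves approximate breadth for all pattern languages. Both results follow from a representation theorem that describes exactly the language of a pattern built to simulate a given computation.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

The mathematical study of learning a language from examples begins with Gold \cite{Gol67}. An adversary lists the strings of a target language $K$ from a known collection $\cL$, and the learner must eventually name $K$. Angluin \cite{Ang80b} characterized the collections for which this is possible. Kleinberg and Mullainathan \cite{KM24} asked only that the learner eventually produce new strings of $K$, and showed that this can be done for every countable collection.

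Their generator may cover a very small part of $K$. Kalavasis, Mehrotra, and Velegkas \cite{KMV24} showed that this loss of \emph{breadth} is inherent (see also \cite{CP25}). Covering all of $K$ without hallucinating is possible exactly under Angluin's condition, and covering all but finitely many strings is possible exactly under a weak version of it. These theorems allow arbitrary collections, and generators whose outputs are arbitrary sets.

We ask what happens when the languages and the generators have simple finite descriptions. For the languages we take the family that Angluin \cite{Ang80a} introduced for learning from examples, in the erasing version of Shinohara \cite{Shi82}. A \emph{pattern} is a string of terminal letters and variables, and its language consists of all words obtained by substituting words for the variables. The only operation available is copying. For the generators we take finite automata and context-free grammars.

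Neither of these devices can generate the language of the pattern $xx$ over two letters. Over small alphabets, however, copying can be redundant in surprising ways. The binary language of $z\,1x0x1\,z'$ is regular: it consists of the words that have an odd run of $0$s between two $1$s. Indeed, if $x$ contains a $1$ and has $i$ leading and $j$ trailing $0$s, then one of $i$, $j$ and $i+j+1$ is odd. Examples of this kind appear in \cite{JOS10,RS14}.

\paragraph{Main Questions.}
Regular and context-free languages are closed under finite changes. So a generator whose outputs are of one of these types can have exact or approximate breadth for $K$ precisely when $K$ is of that type. Our first question is thus the classical regularity and context-freeness problem for patterns.

\begin{mdframed}
\textbf{Question \#1.}~~\emph{Given a pattern, can one decide whether some finite-state or context-free generator has breadth for its language? If there is one, how large must it be?}
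\end{mdframed}

Jain, Ong, and Stephan \cite{JOS10} gave a syntactic criterion for alphabets with at least four letters, and showed that it fails for two and three. For these two sizes, Reidenbach and Schmid \cite{RS14} found several necessary conditions and several sufficient ones, but no characterization. To our knowledge, decidability has remained open.

Our second question concerns collections. The examples that separate notions of learning and generation are usually built for the purpose, and one may suspect that a family as rigid as the pattern languages exhibits few of them.

\begin{mdframed}
\textbf{Question \#2.}~~\emph{Which obstructions to breadth occur in collections of pattern languages?}
\end{mdframed}

\subsection{Our Contributions and Technical Novelty}

\paragraph{Results for Question \#1.}
We show that the missing characterization cannot be effective.

\begin{inftheorem}[see Theorems~\ref{thm:simulation} and~\ref{thm:dichotomy}]
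Over two or three letters, it is undecidable whether an erasing pattern language is regular, and whether it is context-free. This holds even under the promise that the language is either regular or not context-free.
\end{inftheorem}

Both problems are trivial over one letter and decidable over four or more, so this completes the classification by alphabet size. The second half of the question has an equally strong answer.

\begin{inftheorem}[see Corollary~\ref{cor:size}]
Over two or three letters, no computable function of a pattern's length bounds the size of the smallest grammar with approximate breadth for its language, even when that language is regular.
\end{inftheorem}

\itparagraph{Technical Novelty.}
The undecidability proofs for inclusion of pattern languages \cite{JSSY95,FR10} need to understand a complicated pattern only on specially formatted words. To prove that a language is regular, we must control \emph{every} substitution, including those unrelated to the intended encoding. We do so by adding further blocks to the pattern until the effect of the unintended substitutions is a regular set. A reversible automaton ensures that finitely many blocks suffice. The outcome is an exact description of the language (Theorem~\ref{thm:rep}).

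\paragraph{Results for Question \#2.}
The same description shows that pattern languages are universal.

\begin{inftheorem}[see Theorem~\ref{thm:universal} and Corollary~\ref{cor:breadth}]
Over two or three letters, every uniformly decidable collection has a copy among the erasing pattern languages with the same inclusions. The copy admits generation with approximate breadth if and only if the original satisfies Angluin's condition.
\end{inftheorem}

\subsection{Related Work}

\noindent\textbf{Language Generation with Breadth.}
We use the notions of breadth and the characterizations of \cite{KMV24}. Other work studies density \cite{KW25}, lists of guesses \cite{CPT25}, and the sample complexity of generation for concrete families \cite{ABCK25}. Mansouri, Pour, Velegkas, and Zilles \cite{MPVZ26} show that erasing pattern languages have a stable generator when breadth is not required. Reidenbach \cite{Rei06,Rei08} proved that they violate Angluin's condition over two, three and four letters. For two and three letters, Corollary~\ref{cor:breadth} strengthens this.

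\smallskip
\noindent\textbf{Regular and Context-Free Pattern Languages.}
The closest work is \cite{JOS10,RS14}, discussed above. Freydenberger \cite{Fre13} proved undecidability of regularity, and non-recursive size gaps in the sense of \cite{MF71}, for regular expressions with backreferences. Such expressions have union and star, which patterns lack.

\smallskip
\noindent\textbf{Earlier Techniques.}
Describing the invalid computations of a machine is a classical method \cite{Har67}. Concatenating erasable blocks to express a disjunction comes from \cite{JSSY95,FR10}, and Saarela \cite{Saa20} replaces terminals by variables in an undecidability proof. Our computation histories are a variant of Zimin words \cite{Zim84}. We also use reversible automata \cite{Ang82}, Minsky's encoding of counters \cite{Min67}, and the counting idea behind the interchange lemma \cite{ORW85}.

\section{Preliminaries}

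\noindent\textbf{Notation.}~~
Let $\N=\{0,1,2,\dots\}$, $\Sigma_2=\{0,1\}$ and $\Sigma_3=\{0,1,2\}$. Words over $\Sigma_2$ are \emph{binary}. The empty word or sequence is $\eps$. A \emph{factor} is a contiguous subword, and a \emph{run} is a maximal nonempty factor made of a single symbol. A morphism \emph{erases} a symbol if it maps it to $\eps$.

\paragraph{Pattern Languages.}
A \emph{pattern} over a finite alphabet $\Sigma$ is a finite word $\alpha$ made of letters of $\Sigma$, called terminals, and of variables. Its language $L_\Sigma(\alpha)$ is the set of words $\sigma(\alpha)$, where $\sigma$ ranges over the morphisms into $\Sigma^*$ that fix every terminal. Variables may be erased.

\begin{theorem}[\cite{JOS10}; see also \cite{RS14}]\label{thm:jos}
If $|\Sigma|\ge4$, the following are equivalent: $L_\Sigma(\alpha)$ is regular; $L_\Sigma(\alpha)$ is context-free; every maximal nonempty block of variables in $\alpha$ contains a variable that occurs only once in $\alpha$.
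\end{theorem}

\noindent\textbf{Generation with Breadth.}~~
A generator maps each finite sequence of examples to a set of words. Let $S$ be the set of examples seen and $K$ the target. The output has \emph{exact breadth} if it equals $K\setminus S$. It has \emph{approximate breadth} if it is a subset of $K$ that misses finitely many words of $K$. A generator achieves such a property \emph{in the limit} for $\cL$ if, for every $K\in\cL$ and every enumeration of $K$, all but finitely many of its outputs have the property.

\paragraph{Angluin's Condition.}
A \emph{tell-tale} for $L\in\cL$ is a finite $T\subseteq L$ such that no $L'\in\cL$ satisfies $T\subseteq L'\subsetneq L$. \emph{Angluin's condition} says that each $L\in\cL$ has a tell-tale. The \emph{weak} condition rules out only those $L'$ for which $L\setminus L'$ is infinite. Both conditions pass to subcollections.

\begin{theorem}[\cite{KMV24}]\label{thm:kmv}
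A countable collection of infinite languages admits generation with exact breadth in the limit if and only if it satisfies Angluin's condition. It admits generation with approximate breadth in the limit if and only if it satisfies the weak condition.
\end{theorem}

\noindent\textbf{Arithmetic and Counter Machines.}~~
A subset of $\N^k$ is \emph{Presburger} if it is first-order definable in $(\N,+)$. From a defining formula one can compute a decomposition into finitely many \emph{linear} sets $\{c+t_1d_1+\dots+t_md_m:t_i\in\N\}$ with $c,d_i\in\N^k$ \cite{GS66}.

A \emph{counter machine} has finitely many states and counters. Each instruction either increments a counter and jumps, or tests a counter, decrements it if it is positive, and jumps according to the test. With enough counters these machines compute every computable function. It is undecidable whether a two-counter machine halts when started on empty counters \cite{Min67}.

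\section{Overview of Results and Techniques}

\subsection{Results on Finite-State and Context-Free Generators}

\begin{theorem}[Regular versus Not Context-Free]\label{thm:simulation}
Let $\Sigma\in\{\Sigma_2,\Sigma_3\}$. There are a constant $c>0$ and an algorithm that maps each two-counter machine $M$ to a pattern $\alpha_M$ with $|\Sigma|-1$ occurrences of terminals, such that the following hold for $K=L_\Sigma(\alpha_M)$.
\begin{enumerate}
\item If $M$ halts, then $K$ is regular.
\item If $M$ runs for at least $n$ steps, then every grammar in Chomsky normal form whose language differs from $K$ in finitely many words has at least $c\,2^n$ nonterminals.
\end{enumerate}
In particular, if $M$ does not halt, then $K$ is not context-free.
\end{theorem}

Every pattern language over one letter is regular, because its set of lengths is linear. Combining this with Theorems~\ref{thm:jos} and~\ref{thm:simulation} gives the full classification.

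\begin{theorem}[Undecidable $\iff$ Two or Three Letters]\label{thm:dichotomy}
Fix a finite nonempty alphabet $\Sigma$ and a class $\cC$ of context-free languages that contains all regular languages. The problem of deciding, given $\alpha$, whether $L_\Sigma(\alpha)\in\cC$ is undecidable if and only if $|\Sigma|\in\{2,3\}$.
\end{theorem}

This covers the regular and the context-free languages, as well as the deterministic, linear and unambiguous ones.

\begin{corollary}[No Computable Size Bound]\label{cor:size}
Let $|\Sigma|\in\{2,3\}$ and let $F\colon\N\to\N$ be computable. There is a pattern $\alpha$ such that $L_\Sigma(\alpha)$ is regular, but every grammar in Chomsky normal form with at most $F(|\alpha|)$ nonterminals either omits infinitely many words of $L_\Sigma(\alpha)$ or generates infinitely many words outside it.
\end{corollary}

Indeed, otherwise every halting $M$ would halt within $\log_2(F(|\alpha_M|)/c)$ steps.

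\subsection{Results on Collections of Pattern Languages}

Sets $A_1,A_2,\ldots\subseteq\N$ are \emph{uniformly decidable} if one algorithm decides, given $n$ and $i$, whether $n\in A_i$.

\begin{theorem}[Universality]\label{thm:universal}
Let $\Sigma\in\{\Sigma_2,\Sigma_3\}$ and let $A_1,A_2,\dots$ be uniformly decidable. There are a computable sequence of patterns $\alpha_1,\alpha_2,\dots$ and languages $Z,X_0,X_1,\dots$ such that
\[
L_\Sigma(\alpha_i)=Z\cup\bigcup_{n\in A_i}X_n\qquad\text{for every }i.
\]
Each $X_n$ has infinitely many \emph{private} words, which lie neither in $Z$ nor in any other $X_{n'}$.
\end{theorem}

\begin{corollary}[Consequences for Breadth]\label{cor:breadth}
In the setting of Theorem~\ref{thm:universal}, the following are equivalent for every set $I$ of indices.
\begin{itemize}
\item[$\triangleright$] $\{A_i:i\in I\}$ satisfies Angluin's condition.
\item[$\triangleright$] $\{L_\Sigma(\alpha_i):i\in I\}$ admits generation with exact breadth in the limit.
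\item[$\triangleright$] $\{L_\Sigma(\alpha_i):i\in I\}$ admits generation with approximate breadth in the limit.
\end{itemize}
Moreover, the infinite pattern languages over $\Sigma$ cannot be covered by finitely many collections that each admit generation with approximate breadth in the limit.
\end{corollary}

\subsection{Technical Overview}

Our binary patterns have the shape $\beta\,1\,z'$ and our ternary patterns have the shape $z\,2\,\beta\,1\,z'$. Here $\beta$ is a concatenation of terminal-free blocks on disjoint sets of variables. Roughly, a word should match the pattern once it has departed from the history of a fixed computation. If the computation halts, there is only a finite history to depart from.

The usual way to detect an invalid history is to skip to the error with a variable that occurs once, and to read the error with terminals. We can do neither. A variable that occurs once in $\beta$ makes $\beta$ match everything. Terminals cannot be erased, so a block that contains them cannot be switched off.

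\itparagraph{Idea 1: Histories That Copy Their Past.}
We record configurations $e_1,e_2,\dots$ by the recursion $W_n=W_{n-1}^De_n$, for a large constant $D$. Any prefix of this history consists of boundedly many pieces, which are either runs or repeated words. So a block with only repeated variables can reach the first error.

\itparagraph{Idea 2: A Rigid Header.}
Each block uses two variables in place of the letters $0$ and $1$. Histories begin with a fixed header, which forces these two variables to take their intended values.

\itparagraph{Challenge: Unintended Substitutions.}
Outside the history, variables take arbitrary values. Each repeated variable then imposes equalities that threaten regularity. Adding blocks to hide those equalities creates new ones. Over three letters the match can also start after any $2$, and can span several partial histories.

\itparagraph{Idea 3: Saturation.}
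We enclose all histories in a fixed regular set $Q$, and call a block \emph{inert} if none of its nonempty instances lies in $Q$. We add to $\beta$ \emph{all} inert blocks up to a fixed length. The inert words form a regular set that is closed under substitution and concatenation, so these blocks produce nothing outside it. Conversely, we prove that they produce every inert word that is needed. For this we choose $Q$ to be recognized by a reversible automaton, in which high powers act as loops and can be replaced by fresh variables.

\section{A Representation Theorem for Pattern Languages}\label{sec:rep}

We fix the following absolute constants and header, with no attempt to make them small:
\[
m_0=31^3,\qquad \Lambda=(m_0+2)(m_0+3),\qquad H=0111\,(001)^{\Lambda+1},\qquad D=2|H|.
\]
The \emph{code} of a sequence $g=(g_1,\dots,g_k)$ of natural numbers is $\code g=0^{g_1}1\cdots0^{g_k}1$. Every binary word can be written uniquely as $\code g0^j$. Let $Q$ be the set of all prefixes of words $H\code g$ in which $g_1$ is even and all later entries are odd.

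\begin{definition}[Inert Forms]
A \emph{form} is a finite word in which every symbol, including $0$, $1$ and $2$, is open to substitution. An \emph{image} of a form is its value under any morphism. A form is \emph{inert} if it has no image in $Q\setminus\{\eps\}$. We write $\cI$ for the set of inert words in $\Sigma_3^*$.
\end{definition}

\begin{definition}[Systems]
A \emph{system} $\cS=(e_1,R,Y)$ consists of the following.
\begin{itemize}
\item A number $e_1$ and a partial function $R$ on $\N$ with Presburger graph. The finite or infinite orbit $e_1,\ e_2=R(e_1),\dots$ must consist of distinct numbers congruent to $1$ modulo $4$. We call them \emph{vertices}.
\item For each $e\in\N$, a set $Y(e)$ of sequences of length between $1$ and $20$, closed under nonempty prefixes. Their entries, called \emph{side entries}, must be congruent to $3$ modulo $4$. For each $r$, the set $\{(e,f)\in\N\times\N^r:f\in Y(e)\}$ must be Presburger.
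\end{itemize}
\end{definition}

Define sequences $W_0=\eps$ and $W_n=W_{n-1}^De_n$, and let $J=(0,3,\dots,3)$ have $D$ entries equal to $3$. The \emph{tree} $\cT$ of $\cS$ is the set of all prefixes of the sequences
\[
J\,W_n^D\,f,\qquad\text{where $e_n$ is a vertex and }f\in Y(e_n)\cup\{\eps\}.
\]
Note that $H\code g\in Q$ for all $g\in\cT$. The words that have left the tree form the set
\[
E=\{H\code g0^k: g\notin\cT,\ k\in\N\}.
\]
Put $G=\cI\cup E\,\cI$. Since $\eps\in\cI$, the set $G$ contains $\eps$ and $E$. Finally, let
\[
K_2(\cS)=(G\cap\Sigma_2^*)\,1\,\Sigma_2^*\qquad\text{and}\qquad K_3(\cS)=\Sigma_3^*\,2\,G\,1\,\Sigma_3^*.
\]

\begin{theorem}[Representation]\label{thm:rep}
From $e_1$ and formulas for $R$ and $Y$ one can compute a terminal-free pattern $\beta$ such that, for fresh variables $z$ and $z'$,
\[
L_{\Sigma_2}(\beta\,1\,z')=K_2(\cS)\qquad\text{and}\qquad L_{\Sigma_3}(z\,2\,\beta\,1\,z')=K_3(\cS).
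\]
\end{theorem}

We prove this in Section~\ref{sec:repproof}. The applications use two simple properties of these languages.

\begin{lemma}\label{lem:read}
Let $\cS$ be a system with tree $\cT$.
\begin{enumerate}[label=(\alph*)]
\item If $\cT$ is finite, then $K_2(\cS)$ and $K_3(\cS)$ are regular.
\item For $w=H\code g10^k$ we have $\ 2w\in K_3(\cS)\iff w\in K_2(\cS)\iff g\notin\cT$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $Q\setminus\{\eps\}$ is regular, so it is recognized by a morphism $h$ from $\Sigma_2^*$ onto a finite monoid. As $\tau$ ranges over the morphisms $\Sigma_3^*\to\Sigma_2^*$, there are only finitely many compositions $h\tau$. Hence $\Sigma_3^*\setminus\cI=\bigcup_\tau\tau^{-1}(Q\setminus\{\eps\})$ is a finite union of regular sets, and $\cI$ is regular. If $\cT$ is finite, then $E$ is regular too.

(b) The first equivalence holds because $w$ is binary. If $g\notin\cT$, then $H\code g\in E$, so $w\in K_2(\cS)$. Suppose $g\in\cT$ and $v1$ is a prefix of $w$. Then $v$ is a nonempty prefix of $H\code g$. It lies in $Q$, so it is not inert, and it has no prefix in $E$. Thus $v\notin G$.
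\end{proof}

\section{Proofs of Lower Bounds}

In this section, $\kappa$ denotes the empty word if $\Sigma=\Sigma_2$ and the letter $2$ if $\Sigma=\Sigma_3$.

\subsection{Regular versus Not Context-Free (Proof of Theorem~\ref{thm:simulation})}

\begin{proof}
Let $M$ have states $1,\dots,s$, where $1$ is initial and $s$ is halting. Choose a power $P$ of $29$ with $P\ge34\cdot5^sD$. Encode state $i$ with counter values $a,b$ at time $t$ by $5^i13^a17^bP^t$. This number is congruent to $1$ modulo $4$.

One step of $M$ tests divisibility by fixed integers and multiplies by one of finitely many fixed rationals. It is therefore a Presburger partial function $R$, which we leave undefined in the halting state. Let $e_1=5$. The choice of $P$ gives $e_{n+1}\ge2De_n$. Since $|\code{W_n}|=D|\code{W_{n-1}}|+e_n+1$, induction gives $|\code{W_n}|\le4e_n$.

Let $B(e)=\{k\le e:k\equiv3\pmod 4\}$. Call $f\in B(e)^{20}$ a \emph{square} if $f_i=f_{i+10}$ for $1\le i\le10$. Let $Y(e)$ consist of all sequences over $B(e)$ of length $1$ to $19$, and the non-squares of length $20$. Let $\alpha_M$ be the pattern that Theorem~\ref{thm:rep} gives for this system. If $M$ halts, the tree is finite, so $K$ is regular by Lemma~\ref{lem:read}(a).

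\paragraph{A Copy Language at Each Vertex.}
Fix a vertex $e=e_\ell$ and put $m=|B(e)|\ge e/5$. The word $u=\kappa H\code{JW_\ell^D}$ has length $O(e)$; all implied constants below are absolute. By Lemma~\ref{lem:read}(b), for $f\in B(e)^{20}$ and every $k'\in\N$,
\begin{equation}\label{eq:square}
u\code f10^{k'}\in K\iff f\text{ is a square.}
\end{equation}
Take a grammar in Chomsky normal form, with $N$ nonterminals, that agrees with $K$ on all words of length at least $k$. For each of the $m^{10}$ squares $f$, fix a parse tree of $u\code f10^{2k}$ and mark the twenty $1$s of $\code f$. Walk down from the root, always to a child with the most marks, and stop at the first node with at most $10$ marks. This node has at least $6$ marks, say those numbered $i,\dots,j$. Its yield contains the whole code of the entries with indices in $I=\{i+1,\dots,j\}$, and $5\le|I|\le9$.

\paragraph{Signatures.}
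The \emph{signature} of $f$ records the nonterminal at this node, the numbers $i$, $j$ and $f_i$, and the number of letters of the yield before mark $i$. If $j<20$, it also records the number of letters of the yield after mark $j$. If $j=20$, it records instead which of three cases holds: the yield ends at the mark; it contains the next $1$ and fewer than $k$ of the final $0$s; or it contains that $1$ and at least $k$ of them. There are $O(Ne^3)$ signatures.

Suppose squares $f$ and $f'$ have the same signature. In the parse tree for $f$, replace the chosen subtree by that of $f'$. The result derives $u\code{f''}10^{k'}$ for some $k'\ge k$, where $f''$ agrees with $f'$ on $I$ and with $f$ elsewhere. By \eqref{eq:square}, $f''$ is a square. No two indices of $I$ differ by $10$, so $f$ and $f'$ agree on $I$.

Hence at most $m^5$ squares share a signature. This gives $m^5=O(Ne^3)$, so $N=\Omega(e^2)$. If $M$ runs for at least $n$ steps, we may take $e=e_{n+1}\ge2^n$.
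\end{proof}

\subsection{Universality (Proofs of Theorem~\ref{thm:universal} and Corollary~\ref{cor:breadth})}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $r_i$ be the $i$-th odd prime, and put
\[
a_n=2^n\prod_{1\le i\le n,\ n\in A_i}r_i .
\]
The number $a_n$ determines $n$, so $a_{n+1}$ is computable from $a_n$. Take a counter machine that starts in state $0$ with $a_0$ in its first counter and the other counters empty. It returns to state $0$ exactly when it has replaced $a_n$ by $a_{n+1}$ and emptied the other counters. The machine is deterministic and the $a_n$ are distinct, so it never repeats a configuration.

Encode configurations as products of powers of distinct primes congruent to $1$ modulo $4$, using $13$ for the state and $5$ for the first counter. This defines $e_1$ and $R$. The vertices not divisible by $13$ are exactly the numbers $5^{a_n}$.

Let $Y_*(e)=\{(3)\}$ if $13\nmid e$, and $Y_*(e)=\emptyset$ otherwise. The resulting tree $\cT_*$ has a leaf $g^{(n)}=JW_\ell^D(3)$ for each $n$, where $e_\ell=5^{a_n}$. Obtain $Y_i$ from $Y_*$ by setting $Y_i(e)=\emptyset$ whenever
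\[
e\equiv1\pmod{5^{r_i}-1}\qquad\text{or}\qquad e\in\{5^{a_n}:n<i,\ n\in A_i\}.
\]
This condition is Presburger, with a formula computable from $i$. We have $5^a\equiv1\pmod{5^r-1}$ if and only if $r\mid a$. So the condition holds for $e=5^{a_n}$ if and only if $n\in A_i$, and the tree of $(e_1,R,Y_i)$ is $\cT_*\setminus\{g^{(n)}:n\in A_i\}$.

Let $\alpha_i$ be the pattern for this system, and let $Z$ be the language of $(e_1,R,Y_*)$. Deleting the leaf $g^{(n)}$ adds exactly $H\code{g^{(n)}}0^*$ to $E$. The required identity therefore holds with
\[
X_n=H\code{g^{(n)}}0^*\,(\cI\cap\Sigma_2^*)\,1\,\Sigma_2^*\qquad\text{or}\qquad X_n=\Sigma_3^*\,2\,H\code{g^{(n)}}0^*\,\cI\,1\,\Sigma_3^*,
\]
according to the alphabet. The words $\kappa H\code{g^{(n)}}10^k$ belong to $X_n$. They avoid $Z$ by Lemma~\ref{lem:read}(b), and they avoid every other $X_{n'}$ because no leaf is a prefix of another.
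\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:breadth}]
Write $L_i=L_\Sigma(\alpha_i)$. The private words show that $L_j\subseteq L_i$ if and only if $A_j\subseteq A_i$, and that every strict inclusion $L_j\subsetneq L_i$ has infinite difference. So the two versions of Angluin's condition coincide on these languages.

Given a tell-tale $T$ for $A_i$, one private word of $X_n$ for each $n\in T$ gives a tell-tale for $L_i$. Conversely, let $T'$ be a tell-tale for $L_i$. For each word of $T'\setminus Z$, choose some $n\in A_i$ such that the word lies in $X_n$. If $A_j$ contains the chosen numbers, then $L_j\supseteq T'$, so they form a tell-tale for $A_i$. The equivalences now follow from Theorem~\ref{thm:kmv}.

For the last statement, let the $A_i$ be the cofinite subsets of $\N$. A cover of the pattern languages by $k$ collections with approximate breadth would give a partition of the cofinite sets into $k$ parts satisfying Angluin's condition. Choose cofinite sets $A^{(0)}\supsetneq\dots\supsetneq A^{(k)}$ in turn, each containing the tell-tales that its predecessors have in their own parts. Two of them lie in the same part, which is a contradiction.
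\end{proof}

\section{Proof of the Representation Theorem}\label{sec:repproof}

We first study $Q$ and inert forms (Section~\ref{sec:inert}). We then build the blocks that detect errors (Section~\ref{sec:detect}), show that short inert blocks suffice (Section~\ref{sec:short}), and assemble the pattern (Section~\ref{sec:assemble}).

\subsection{Inert Forms}\label{sec:inert}

Consider the partial deterministic automaton that reads $H$ along a path of distinct states and arrives at a state $p$. It has one more state $q$, and three more transitions:
\[
p\xrightarrow{0}q,\qquad q\xrightarrow{0}p,\qquad p\xrightarrow{1}q.
\]
The words that can be read from its initial state are exactly those of $Q$. Since $H$ ends with $1$, no state has two incoming transitions with the same letter. So every word acts on the states as a partial injection.

\begin{lemma}\label{lem:Q}
The set $Q$ is closed under prefixes and has the following properties.
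\begin{enumerate}[label=\textup{(Q\arabic*)},leftmargin=32pt]
\item A word of $Q$ with two $0$s begins with $0111$. No word of $Q$ has two occurrences of $111$, or three pairwise disjoint occurrences of $11$.
\item No word of $Q$ begins with a nonempty square.
\item If $u\neq\eps$ and $u^D$ can be read from a state $r$, then $r\in\{p,q\}$ and $u^D$ leads back to $r$.
\item Let $w$ be a form with exactly two symbols, each occurring at least three times. If $\tau(w)\in Q\setminus\{\eps\}$, then $\tau$ maps the first symbol of $w$ to $0$ and the other to $1$.
\item Let $v\in\Sigma_3^*$ have at most $\Lambda$ runs of $2$. If $\tau(0),\tau(1)\in0^*$ and $\tau(2)$ does not contain $111$, then $\tau(v)$ does not begin with $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Closure under prefixes and (Q1) follow from the definition.

(Q2) If $uu\in Q$ and $u\ne\eps$, both copies of $u$ begin with $0$. So $u$ begins with $0111$, and $111$ occurs twice.

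(Q3) Let $r_i$ be the state after $u^i$. Since $D\ge|H|+2$, the states $r_{D-2},r_{D-1},r_D$ lie in $\{p,q\}$, so two of them coincide. By injectivity, $r_0=r_1$ or $r_0=r_2$. As $D$ is even, $r_0=r_D$.

(Q4) By (Q2) neither symbol is erased, so $\tau(w)$ begins with $011100$. By (Q1) neither symbol has an image containing $11$. The first symbol is therefore mapped to $0$ or $01$. The image of the next symbol of $w$ must be $1$, so it is the other symbol. A product of words $01$ and $1$ does not contain $00$, so the first symbol is mapped to $0$.

(Q5) Suppose $\tau(v)$ begins with $H$. All its $1$s come from copies of $\tau(2)$, and the block $111$ does not lie in one copy. So one copy ends and another begins inside this block, and $\tau(2)$ begins with $1$. The first copy thus starts at the first $1$ of the block, and equals $1$ or $11$. The value $11$ would produce $1111$, so $\tau(2)=1$. Then $\tau(v)$ has at most $\Lambda$ runs of $1$, whereas $H$ has $\Lambda+2$.
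\end{proof}

\begin{lemma}\label{lem:closure}
Inert forms have the following properties.
\begin{enumerate}[label=(\alph*)]
\item Powers $u^k$ with $k\ge2$ are inert, and so are concatenations of inert forms. No symbol occurs exactly once in an inert form.
\item An inert form with $k$ runs is an image of an inert form of length at most $3Dk$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For powers use (Q2). For a concatenation, consider the first factor with nonempty image and use closure under prefixes. If a symbol occurs once, map it to $0$ and erase the others.

(b) Let $\pi_1c^n\pi_2$ be inert, where $c$ is a symbol and $n\ge2D$. Choose $r\equiv n\pmod D$ with $D\le r<2D$, and a fresh symbol $y$. The original form is an image of $\pi'=\pi_1c^ry^D\pi_2$. Suppose $\tau(\pi')\in Q\setminus\{\eps\}$. By (Q3) we stay in $Q$ when we delete $\tau(y)^D$ and repeat $\tau(c)^D$. So $\tau(\pi_1c^n\pi_2)$ lies in $Q$, and is therefore empty. But then $\tau(\pi')=\tau(y)^D$, contrary to (Q2). Thus $\pi'$ is inert. Apply this step to each run of length at least $2D$.
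\end{proof}

The next lemma bounds the number of binary pieces that a match needs to span.

\begin{lemma}\label{lem:runs}
If $v\in\Sigma_3^*$ has more than $\Lambda$ runs of $2$, then $v1$ has a factor in $2\,\cI\,1$.
\end{lemma}

\begin{proof}
Suppose that it has none. Since $\eps\in\cI$, every run of $2$ in $v1$ is followed by $0$. We claim that $v1$ has no factor
\begin{equation}\label{eq:window}
2\,u_0u_1\cdots u_{m_0+1}\,u'\,1
\end{equation}
in which each $u_i$ ends with $2$ and contains every letter of $u_0\cdots u_{m_0+1}u'$.

Given such a factor, put $v_i=u_i\cdots u_{m_0+1}u'$ for $0\le i\le m_0$. Each $v_i$ lies between a $2$ and a $1$, so it is not inert. Choose $\tau_i\colon\Sigma_3^*\to\Sigma_2^*$ with $\tau_i(v_i)\in Q\setminus\{\eps\}$. Every letter of $v_i$ occurs at least twice, so $\tau_i(v_i)$ has two $0$s and begins with $0111$.

The \emph{type} of $\tau_i$ is the triple $(\tau_i(0),\tau_i(1),\tau_i(2))$ with each word truncated to at most four letters. It determines the first four letters of every image. There are $31^3=m_0$ types, so $\tau_i$ and $\tau_j$ have the same type for some $i<j$. Then $\tau_i(v_j)$ also begins with $0111$. Since $\tau_i(u_i)\ne\eps$, the word $\tau_i(v_i)$ has two occurrences of $111$. This contradicts (Q1) and proves the claim.

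Suppose a maximal $1$-free factor of $v$ has at least $m_0+3$ runs of $2$. Cutting it after each of the first $m_0+3$ runs gives a factor \eqref{eq:window}. So every factor of $v$ with $m_0+3$ runs of $2$ contains a $1$, and hence all three letters. Now cut $v$ after the runs of $2$ numbered $1+i(m_0+3)$, for $0\le i\le m_0+2$. This again gives a factor \eqref{eq:window}, a contradiction.
\end{proof}

\subsection{Detecting the First Error}\label{sec:detect}

From now on, fix a system $\cS$ with tree $\cT$.

\begin{lemma}\label{lem:tree}
The tree has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Let $Jw\in\cT$ and let $e_n$ occur in $w$. Then $w$ begins with $W_n$. Moreover, $w$ is a prefix of $W_n^D$, or equals $W_n^Df$ with $f\in Y(e_n)$, or begins with $W_n^De_{n+1}$.
\item If $Ju^De\in\cT$ for a sequence $u$ and a number $e\equiv1\pmod4$, then $u=W_{n-1}$ and $e=e_n$ for some $n\ge1$.
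\item If $g\in\cT$ and $t^{2D}$ is a factor of $\code g$, then $t\in0^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sequence $w$ is a prefix of $W_m^Df$ for some $m\ge n$ and $f\in Y(e_m)\cup\{\eps\}$. The first occurrence of $e_n$ is the last entry of $W_n$. If $m>n$, then $W_m$ begins with $W_n^De_{n+1}$.

(b) If $u=\eps$, then $e=e_1$. Otherwise $u$ consists of vertices, because side entries come after all vertices. Let $e_m$ be the vertex of largest index in $u$. By (a), $W_m$ is a prefix of $u$ and $u^D$ is a prefix of $W_m^D$. So $u=W_m$, and (a) gives $e=e_{m+1}$.

(c) If $t$ contains a $1$, then $t^{2D}$ contains $1\code u^{2D-1}$ for some nonempty $u$. So $u^{D+1}$ is a factor of $g$. The sequence $u$ contains a vertex, since $0$ occurs only once in $g$ and the other non-vertices form two blocks of length at most $D$. No non-vertex lies between two vertices, so $u$ consists of vertices. Let $e_n$ be the one of largest index. Then $g$ has $D+1$ occurrences of $e_n$ with no vertex of larger index between them. However, for $m\ge n$, the sequence $W_m^D$ consists of blocks $W_n^D$ separated by vertices of larger index. Each block has only $D$ occurrences of $e_n$, a contradiction.
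\end{proof}

A \emph{first error} is a sequence outside $\cT$ whose proper prefixes all lie in $\cT$.

\begin{lemma}[Detectors]\label{lem:detect}
From $\cS$ one can compute a finite set $\cD$ of forms, each beginning with $H$, such that:
\begin{enumerate}[label=\textup{(D\arabic*)},leftmargin=32pt]
\item For every first error $g$, both $H\code g$ and $H\code g0$ are images of members of $\cD$.
\item If $\delta\in\cD$, $\sigma$ fixes $0$ and $1$, and $\sigma(\delta)$ is binary, then $\sigma(\delta)\in E$.
\item If $\delta\in\cD$ and $\sigma$ erases $0$ and $1$, then $\sigma(\delta)$ is empty or begins with a nonempty square.
\item If $\delta\in\cD$, $\sigma$ fixes $0$ and $1$, and $\sigma(\delta)\in\Sigma_3^*$ contains a $2$, then $\sigma(\delta)$ has more than $\Lambda$ runs of $2$ or has a factor in $2\,\cI\,1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first describe errors by templates over $\N$, and then turn the templates into forms.

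\paragraph{Step 1 (Templates).}
Let $x,x'$ range over finite sequences and $a,e,f,f_1,\dots,f_{21}$ over numbers, with $e\equiv1\pmod4$. For all $1\le j<D$, $0\le i<D$ and $1\le r\le21$, take these templates:
\begin{enumerate}[label=(\roman*)]
\item $J'f$, for each proper prefix $J'$ of $Je_1$, where $f$ is not the next entry of $Je_1$;
\item $J\,(u^De)^j\,u^i\,x\,f$, where $u$ abbreviates $xax'$, and $f\ne a$;
\item $J\,(x^De)^j\,x^D\,f$, where $f\ne e$;
\item $J\,(x^De)^Df_1\cdots f_r$, where $(e,f_1)$ is not in the graph of $R$ and $(f_1,\dots,f_r)\notin Y(e)$.
\end{enumerate}

No instance of a template lies in $\cT$. This is clear for (i). For the others, Lemma~\ref{lem:tree}(b) would force the sequence in parentheses to be some $W_n$, and the continuation then contradicts Lemma~\ref{lem:tree}(a).

Every first error is an instance. Write it as $g'f$ with $f$ a number. If $g'$ is a proper prefix of $Je_1$, use (i). Otherwise $g'=Jw$, where $w$ contains a vertex; let $e_n$ be the one of largest index. If $w$ begins with $W_n^D$, use (iv). If not, Lemma~\ref{lem:tree}(a) gives $w=W_n^jw'$, where $1\le j<D$ and $w'$ is a prefix of $W_{n-1}^D$. Use (iii) if $w'=W_{n-1}^D$, and (ii) otherwise.

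\paragraph{Step 2 (Forms).}
In each template, the permitted tuples of values of the number variables form a Presburger set. Decompose it into linear sets. Split these further, so that each parameter is either fixed at $0$ or $1$, or has the form $b+2Dt$ with $b$ fixed and $2\le b<2D+2$. On each resulting piece there are free parameters $t_1,\dots,t_m\in\N$, and each number variable has a value
\[
c+2D(d_1t_1+\dots+d_mt_m),\qquad\text{where $c\ge2$ unless all $d_l=0$.}
\]
For each piece, replace every occurrence of that variable by the \emph{number block}
\[
y_1^{2Dd_1}\cdots y_m^{2Dd_m}\,0^c\,1 .
\]
Replace each constant entry $k$ by $0^k1$. Replace the sequence variable $x$ everywhere by $\eps$, or everywhere by the two symbols $x1$, and do the same for $x'$. Put $H$ in front. For each form $\delta$ obtained by these choices, include $\delta$ and $\delta0$ in $\cD$.

\paragraph{Step 3 (Verification).}
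Property (D1) follows by substituting $0^{t_l}$ for $y_l$, since the code of a nonempty sequence ends with $1$. Each of (D2)--(D4) passes from $\delta$ to $\delta0$, so we check them for $\delta$.

For (D2), write $\sigma(\delta)=H\code g$ and suppose $g\in\cT$. By Lemma~\ref{lem:tree}(c), $\sigma(y_l)\in0^*$ for every $y_l$ that occurs. So $g$ is an instance of the template, contrary to Step~1.

For (D3), delete $0$ and $1$ from $\delta$. In cases (ii)--(iv), what remains begins with the $D$-th power of a word that contains those of $x,x'$ that occur. If this word has a nonempty image, we are done. Otherwise, and also in case (i), $\sigma(\delta)$ is a product of words $\sigma(y_l)^{2D}$.

For (D4), suppose first that $x$ occurs and $\sigma(x)$ contains a $2$. The factor $x1$ occurs at least $D>\Lambda$ times, so there are more than $\Lambda$ runs of $2$. The same holds for $x'$. It also holds if some $\sigma(y_l)$ contains both a $2$ and another letter. In the remaining case each $\sigma(y_l)$ is binary or lies in $2^*$, and the image of some number block contains a $2$. The last $2$ in that block is followed by a product of $2D$-th powers, then $0^c$ with $c\ge2$, and then $1$. By Lemma~\ref{lem:closure}(a), this is a factor in $2\,\cI\,1$.
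\end{proof}

\subsection{Short Inert Forms Suffice}\label{sec:short}

A \emph{stretch} of a word in $\Sigma_3^*$ is a maximal nonempty binary factor. A stretch is \emph{plain} if it has no prefix in $G1$. Put $C=9(\Lambda+1)D^3$.

\begin{lemma}[Saturation]\label{lem:short}
Let $v\in\cI$ have at most $\Lambda$ runs of $2$, and suppose that all its stretches are plain. Then $v$ is an image of an inert form of length at most $C$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:closure}(b), it suffices to find an inert form $\pi$ with at most $3(\Lambda+1)D^2$ runs that has $v$ as an image.

\paragraph{Step 1 (Shape of a Stretch).}
Let $s$ be a stretch with more than $|H|+8$ runs, and write $s=s_110^k$. Since $s$ is plain, it begins with $0$ and $s_1\notin G$. Each of $0$ and $1$ occurs at least three times in $s_1$, and $|s_1|\ge|H|$. As $s_1$ is not inert, (Q4) shows that $s_1$ itself lies in $Q$, so it begins with $H$. As $s_1\notin E$, we get $s_1=H\code g0^{k'}$ with $g\in\cT$.

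If $g$ contains no vertex, then $s$ has at most $|H|+2D+5$ runs. Otherwise we call $s$ \emph{long}. In that case let $w$ be the part of $g$ formed by its vertices, and let $e_n$ be the one of largest index. All entries of $w$ are odd, so $\code w=t01$ for some word $t$, and
\[
s=H\,1\,(0001)^D\;t\;01\;s',
\]
where $s'$ has at most $21$ ones.

\paragraph{Step 2 (Construction of $\pi$).}
Consider a long stretch and put $X=\code{W_{n-1}}$. By Lemma~\ref{lem:tree}(a), $t$ is a prefix of $(X^D0^{e_n}1)^D$ that begins with $X^D$. If $t$ ends inside a copy of $X$, split $X=X'X''$ at that point; otherwise split $X$ arbitrarily. Take fresh symbols $x,x'$. Then $t$ is the image, under $x\mapsto X'$ and $x'\mapsto X''$, of a prefix $\rho$ of
\[
\bigl((xx')^D0^{e_n}1\bigr)^D
\]
that begins with $(xx')^D$.

Obtain $\pi$ from $v$ by replacing $t$ by $\rho$ in every long stretch. Then $v$ is an image of $\pi$. There are at most $\Lambda+1$ stretches, and each now contributes fewer than $3D^2$ runs, so the bound on runs holds.

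\paragraph{Step 3 ($\pi$ Is Inert).}
We may assume that there is a long stretch, since otherwise $\pi=v$. Suppose that $\tau(\pi)\in Q\setminus\{\eps\}$.

\itparagraph{Case A ($\tau(01)$ contains a $1$).}
Each $\rho$ is preceded by $(0001)^D$. By (Q3), the image of this power is read within the states $\{p,q\}$, which the automaton never leaves. So $\tau(0)$ acts on $\{p,q\}$ as a partial injection whose square is not empty. Such a map is a permutation or the identity on one point, and therefore equals its own cube. It follows that $\tau(0^k1)$ acts on $\{p,q\}$ exactly as $\tau(01)$ does, for every odd $k$.

Since $\tau(01)$ contains a $1$, it can be read from only one state $r\in\{p,q\}$. It leads from $r$ to $r$, because $\tau(0001)^D$ can be read. The automaton is thus in state $r$ just before $\tau(\rho)$. It is also in state $r$ just after $\tau(\rho)$, because $\tau(01)$ is read next. So $\tau(\rho01)$ is read as a loop at $r$. All entries of $w$ are odd, so $\tau(t01)=\tau(\code w)$ is a loop at $r$ as well. Exchanging these loops in every long stretch gives $\tau(v)\in Q\setminus\{\eps\}$, although $v$ is inert.

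\itparagraph{Case B ($\tau(01)\in0^*$).}
By Lemma~\ref{lem:closure}(a), the letter $2$ occurs in $v$, and hence in $\pi$, either at least twice or not at all. In the second case set $\tau(2)=\eps$. By (Q1), $\tau(2)$ does not contain $111$. By (Q5), no prefix of $v$ has an image under $\tau$ that begins with $H$. On the other hand, by (Q3), the part of $\tau(\pi)$ before any nonempty $D$-th power does begin with $H$.

Apply this to the power $(0001)^D$ before the first $\rho$. It shows that $\tau$ erases $0$ and $1$. Then $\tau$ erases each $t$, and each $\tau(\rho)$ is empty or begins with a nonempty $D$-th power. The first nonempty $\tau(\rho)$ would be preceded by the image of a prefix of $v$, so there is none. Hence $\tau(v)=\tau(\pi)\in Q\setminus\{\eps\}$, again a contradiction.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:rep}}\label{sec:assemble}

\begin{proof}
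List the forms in $\cD$, followed by all inert forms of length at most $C$, up to renaming of symbols. The second part is a fixed finite list that does not depend on $\cS$. Rename all symbols as variables, using disjoint sets of variables for different forms. Let $\beta$ be the concatenation of the list. A word of $L_{\Sigma_3}(\beta)$ is then a product of one image of each listed form, in order, and any of these images may be empty.

It suffices to prove the ternary identity. Indeed, a binary word $w$ lies in $L_{\Sigma_2}(\beta1z')$ if and only if $2w\in L_{\Sigma_3}(z2\beta1z')$, and it lies in $K_2(\cS)$ if and only if $2w\in K_3(\cS)$.

\paragraph{Every Word of $K_3(\cS)$ Matches the Pattern.}
Given such a word, choose a shortest factor $2v1$ with $v\in G$. We show that $v\in L_{\Sigma_3}(\beta)$. By minimality and Lemma~\ref{lem:runs}, $v$ has at most $\Lambda$ runs of $2$. Each stretch of $v$ follows a $2$ in $2v1$, so it is plain by minimality. If $v\in\cI$, we are done by Lemma~\ref{lem:short}.

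Otherwise $v=uv'$ with $u\in E$ and $v'\in\cI$. The word $u$ begins with $H\code g$ for a first error $g$. Since $H\code g0^*\subseteq G$ and the first stretch of $v$ is plain, that stretch lies in $H\code g0^*$. So $u=u_10^{2l}$ for some $l$, where $u_1$ is $H\code g$ or $H\code g0$. By (D1), $u_1$ is an image of a member of $\cD$.

The word $0^{2l}v'$ is inert and has at most $\Lambda$ runs of $2$. Each of its stretches lies in $0^*$ or is a stretch of $v$, and so is plain. By Lemma~\ref{lem:short}, it is an image of a listed inert form. Hence $v=u_1\cdot0^{2l}v'\in L_{\Sigma_3}(\beta)$.

\paragraph{Every Word That Matches the Pattern Lies in $K_3(\cS)$.}
Call a word in $\Sigma_3^*$ a \emph{product} if it is a concatenation of images of listed forms. We use the following claim.

\itparagraph{Claim.}
Let $v$ be a product with at most $\Lambda$ runs of $2$, and let $\tau(v)\in Q\setminus\{\eps\}$. Then $v=2^i\sigma(\delta)v'$, where $\delta\in\cD$, $v'$ is a product, and $\sigma$ and $\tau$ either both fix or both exchange the letters $0$ and $1$.

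\medskip
To prove the claim, let $\sigma(\delta)$ be the first factor of the product that $\tau$ does not erase. Then $\tau\sigma(\delta)\in Q\setminus\{\eps\}$. So $\delta$ is not inert, and $\delta\in\cD$. By (D3) and (Q2), $\tau\sigma$ does not erase both $0$ and $1$. Thus $\tau\sigma(H)\in Q\setminus\{\eps\}$, and $\tau\sigma$ fixes $0$ and $1$ by (Q4).

Since $0$ and $1$ are not powers of a common word, $\sigma(01)$ contains two different letters that $\tau$ does not erase. If it contained a $2$, then the factor $\sigma(001)^{\Lambda+1}$ of $v$ would have more than $\Lambda$ runs of $2$. So $\sigma(01)$ is binary, and $\tau$ erases neither $0$ nor $1$. Comparing lengths shows that $\sigma$ and $\tau$ restrict to inverse permutations of $\{0,1\}$. The earlier factors are erased by $\tau$, so they consist of $2$s. This proves the claim.

Now let $v\in L_{\Sigma_3}(\beta)$, and suppose for contradiction that $2v1$ has no factor in $2G1$. Then $v$ is not inert, and it has at most $\Lambda$ runs of $2$ by Lemma~\ref{lem:runs}. Choose $\tau$ with $\tau(v)\in Q\setminus\{\eps\}$, and write $v=2^i\sigma(\delta)v'$ as in the claim. The word $2v1$ has no factor $21$, so $\sigma$ and $\tau$ fix $0$ and $1$. By (D4) the word $\sigma(\delta)$ is binary, and by (D2) it lies in $E$.

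If $v'$ is inert, then $2\sigma(\delta)v'1$ is a factor in $2G1$, a contradiction. Otherwise the claim applies to $v'$, with a morphism of its own. It shows that $v'$ contains $H$ or the exchanged word $1000(110)^{\Lambda+1}$. Since $\tau$ fixes $0$ and $1$, the word $\tau(v)$ then contains a second occurrence of $111$, or three disjoint occurrences of $11$. Both contradict (Q1).
\end{proof}

\section{Concluding Remarks}

Together with \cite{JOS10}, our results determine for every alphabet whether one can decide if an erasing pattern language is regular or context-free. For generation, they identify a barrier to breadth that is separate from Angluin's condition. The barrier is present for a single, fully known target: one cannot decide whether a finite-state or context-free generator can cover it, nor bound the size of such a generator when it exists.

Our proofs depend on erasing variables, and they do not settle the corresponding questions for Angluin's original non-erasing patterns. The patterns we build are also very long. It would be interesting to find the smallest number of variables, if there is one, at which regularity becomes undecidable, and to determine the exact position of both problems in the arithmetical hierarchy.

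\begin{thebibliography}{MPVZ26}
\small
\bibitem[ABCK25]{ABCK25} M.~Arenas, P.~Barcel\'o, L.~Cofr\'e, and A.~Kozachinskiy. Language generation: Complexity barriers and implications for learning. arXiv:2511.05759, 2025.
\bibitem[Ang80a]{Ang80a} D.~Angluin. Finding patterns common to a set of strings. \emph{J. Comput. Syst. Sci.} 21, 1980. Preliminary version in STOC 1979.
\bibitem[Ang80b]{Ang80b} D.~Angluin. Inductive inference of formal languages from positive data. \emph{Inf. Control} 45, 1980.
\bibitem[Ang82]{Ang82} D.~Angluin. Inference of reversible languages. \emph{J. ACM} 29, 1982.
\bibitem[CP25]{CP25} M.~Charikar and C.~Pabbaraju. Exploring facets of language generation in the limit. COLT 2025.
\bibitem[CPT25]{CPT25} M.~Charikar, C.~Pabbaraju, and A.~Tewari. A characterization of list language identification in the limit. arXiv:2511.04103, 2025.
\bibitem[FR10]{FR10} D.~D. Freydenberger and D.~Reidenbach. Bad news on decision problems for patterns. \emph{Inf. Comput.} 208, 2010.
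\bibitem[Fre13]{Fre13} D.~D. Freydenberger. Extended regular expressions: Succinctness and decidability. \emph{Theory Comput. Syst.} 53, 2013.
\bibitem[Gol67]{Gol67} E.~M. Gold. Language identification in the limit. \emph{Inf. Control} 10, 1967.
\bibitem[GS66]{GS66} S.~Ginsburg and E.~H. Spanier. Semigroups, Presburger formulas, and languages. \emph{Pacific J. Math.} 16, 1966.
\bibitem[Har67]{Har67} J.~Hartmanis. Context-free languages and Turing machine computations. \emph{Proc. Sympos. Appl. Math.} 19, 1967.
\bibitem[JOS10]{JOS10} S.~Jain, Y.~S. Ong, and F.~Stephan. Regular patterns, regular languages and context-free languages. \emph{Inf. Process. Lett.} 110, 2010.
\bibitem[JSSY95]{JSSY95} T.~Jiang, A.~Salomaa, K.~Salomaa, and S.~Yu. Decision problems for patterns. \emph{J. Comput. Syst. Sci.} 50, 1995.
\bibitem[KM24]{KM24} J.~Kleinberg and S.~Mullainathan. Language generation in the limit. NeurIPS 2024.
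\bibitem[KMV24]{KMV24} A.~Kalavasis, A.~Mehrotra, and G.~Velegkas. On characterizations for language generation: Interplay of hallucinations, breadth, and stability. arXiv:2412.18530, 2024.
\bibitem[KW25]{KW25} J.~Kleinberg and F.~Wei. Density measures for language generation. FOCS 2025.
\bibitem[MF71]{MF71} A.~R. Meyer and M.~J. Fischer. Economy of description by automata, grammars, and formal systems. SWAT 1971.
\bibitem[Min67]{Min67} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem[MPVZ26]{MPVZ26} F.~Mansouri, A.~F. Pour, G.~Velegkas, and S.~Zilles. Query feedback and teaching for stable and certifiable language generation. arXiv:2610.28918, 2026.
\bibitem[ORW85]{ORW85} W.~Ogden, R.~J. Ross, and K.~Winklmann. An ``interchange lemma'' for context-free languages. \emph{SIAM J. Comput.} 14, 1985.
\bibitem[Rei06]{Rei06} D.~Reidenbach. A non-learnable class of E-pattern languages. \emph{Theor. Comput. Sci.} 350, 2006.
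\bibitem[Rei08]{Rei08} D.~Reidenbach. Discontinuities in pattern inference. \emph{Theor. Comput. Sci.} 397, 2008.
\bibitem[RS14]{RS14} D.~Reidenbach and M.~L. Schmid. Regular and context-free pattern languages over small alphabets. \emph{Theor. Comput. Sci.} 518, 2014.
\bibitem[Saa20]{Saa20} A.~Saarela. Hardness results for constant-free pattern languages and word equations. ICALP 2020.
\bibitem[Shi82]{Shi82} T.~Shinohara. Polynomial time inference of extended regular pattern languages. RIMS Symposia on Software Science and Engineering, 1982.
\bibitem[Zim84]{Zim84} A.~I. Zimin. Blocking sets of terms. \emph{Math. USSR-Sbornik} 47, 1984.
\end{thebibliography}

\end{document}
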